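# Existence and integrability of optimal allocations of risk vectors for law invariant convex risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every integrable risk vector on an atomless probability space has an integrable allocation of minimal total risk w.r.t. any finite family of law invariant, cash invariant, lower semicontinuous convex risk functionals on $L^1_d$. No epigraph or interior point condition is needed, and cash invariance can be weakened to a condition in $\mathbb R^d$. In contrast to the scalar case, the result fails on $L^p_d$ for all $p>1$ and $d\ge2$, even for bounded risks and coherent risk measures. We also characterize the optimal allocations without a well-posedness assumption. If there is a common worst case scenario which is not carried by a hyperplane, we bound the optimal allocations pointwise and determine their sharp order of integrability for $p<\infty$.

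*Key words:* Optimal risk allocations, infimal convolution, law invariance, multivariate comonotonicity

*AMS classification:* 91G70, 90C46, 46N10

## 1 Introduction

This paper is concerned with the question whether a portfolio of $d$ risks can be shared optimally among $n$ traders. Let $(\Omega,\mathcal F,P)$ be atomless, let $1\le p\le\infty$, and let $L^p_d$ be the space of $\mathbb R^d$-valued random vectors with components in $L^p$. A *risk functional* is a convex, norm lower semicontinuous (lsc) map $\Psi:L^p_d\to(-\infty,\infty]$ with $\Psi(0)=0$. It is *law invariant* if $\Psi(\xi)$ depends only on the distribution of $\xi$. It is *cash invariant* if $\Psi(\xi+m)=\Psi(\xi)+\mathbf 1\cdot m$ for $m\in\mathbb R^d$, where $\mathbf 1=(1,\dots,1)$. A *coherent risk measure* is a cash invariant, increasing and positively homogeneous risk functional.

Let $\Psi_1,\dots,\Psi_n$ be law invariant risk functionals on $L^p_d$. For $X\in L^p_d$ put

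$$\mathcal A_p(X):=\Big\{(\xi_1,\dots,\xi_n)\in (L^p_d)^n\ \Big|\ \sum_{i=1}^n\xi_i=X\Big\}.$$

The minimal total risk is the infimal convolution

$$\wedge\Psi_i(X):=\inf\Big\{\sum_{i=1}^n\Psi_i(\xi_i)\ \Big|\ (\xi_i)\in\mathcal A_p(X)\Big\}.\tag{1.1}$$

It is called *exact* if the infimum is attained for every $X$. Each $\Psi_i$ has a unique extension to a law invariant risk functional $\overline\Psi_i$ on $L^1_d$ (see Section 2). So we can also consider

$$\Phi(X):=\inf\Big\{\sum_{i=1}^n\overline\Psi_i(\xi_i)\ \Big|\ (\xi_i)\in\mathcal A_1(X)\Big\},\qquad X\in L^1_d.\tag{1.2}$$

By an *optimal allocation* we mean a minimizer in (1.2). For $p=1$ the two problems coincide.

For $d=1$ existence is well understood. In the cash invariant case (1.1) is exact for all $p\in[1,\infty]$ by Filipović and Svindland (2008, Theorem 2.5), following Jouini et al. (2008) and Acciaio (2007). Chen et al. (2018) and Liebrich and Svindland (2019) treat more general spaces and preferences. These results rest on the comonotone improvement theorem of Landsberger and Meilijson (1994), which reduces the problem to a compact family of 1-Lipschitz sharing rules.

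For $d\ge2$ this route is closed. Carlier et al. (2012) prove a multivariate improvement theorem for bounded allocations, but they also show that the comonotone allocations form a set which is neither convex nor compact, even up to constants. The work closest to ours is Kiesel and Rüschendorf (2010), cited below as [KR]. It characterizes the minimizers of well posed problems by a common subgradient (Theorem 3.1) and, under law invariance, by comonotonicity (Theorem 4.2). Its main existence result (Theorem 5.6) does not use law invariance and relates exactness to the epigraph condition

$$\text{(EC)}\qquad \operatorname{epi}\Big(\sum_{i=1}^n\Psi_i^*\Big)^*=\sum_{i=1}^n\operatorname{epi}\Psi_i .$$

This infinite-dimensional condition remains to be verified in each model. To our knowledge it has been open whether law invariance and cash invariance imply existence for $d\ge2$.

Our aim is to settle this question. Let $\psi_i$ be the restriction of $\Psi_i$ to the constant vectors, and let $C_i:=\operatorname{dom}\psi_i^*\subset\mathbb R^d$. With ri denoting the relative interior, we use the condition

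$$\text{(RI)}\qquad \bigcap_{i=1}^n\operatorname{ri}C_i\ne\emptyset .$$

It is the classical condition for exactness of the convolution of the $\psi_i$ on $\mathbb R^d$ (Rockafellar (1970, Theorem 16.4)). For cash invariant functionals it always holds, since then $C_i=\{\mathbf 1\}$. Our main result, Theorem 3.1, states that under (RI) every $X\in L^1_d$ has an optimal allocation and there is no duality gap. Together with a counterexample this gives a complete answer:

*For $n\ge 2$ the convolution (1.1) is exact for all law invariant, cash invariant risk functionals on $L^p_d$ if and only if $d=1$ or $p=1$.*

Section 2 collects some facts on law invariant functionals. In Section 3 we prove the existence theorem and show that no weaker condition on the sets $C_i$ suffices. Section 4 characterizes optimal allocations without assuming well-posedness. In Section 5 we derive the bound $|\xi_i|\le K(1+|X|)(1+|V|)$ for optimal allocations, provided $\wedge\Psi_i$ has a subgradient $V$ at $X$ which is not carried by a hyperplane. The examples in Section 6 show that the integrability statements are sharp.

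## 2 Some notions on law invariant risk functionals

We write $\xi\sim\eta$ for equality in distribution, $\le_{\rm cx}$ for the convex order, and $\langle W,\xi\rangle=E\,W\cdot\xi$. With $q$ the conjugate index of $p$, the conjugate of a risk functional $\Psi$ on $L^p_d$ is

$$\Psi^*(W)=\sup_{\xi\in L^p_d}\big(\langle W,\xi\rangle-\Psi(\xi)\big)\in[0,\infty],\qquad W\in L^q_d .$$

The letter $\mathcal G$ always denotes a finite sub-$\sigma$-algebra of $\mathcal F$, and $\xi_{\mathcal G}:=E[\xi\mid\mathcal G]$. Simple vectors are dense in $L^p_d$, also for $p=\infty$. Hence for $\xi\in L^p_d$ the norm $\|\xi-\xi_{\mathcal G}\|_p$ can be made arbitrarily small, even if $\mathcal G$ has to contain finitely many given events.

Since $P$ is atomless, every Borel distribution on a Euclidean space can be realized on every event of positive probability. In particular,

$$Y\sim Y'\text{ simple},\ Z\text{ arbitrary}\quad\Longrightarrow\quad (Y',Z')\sim(Y,Z)\text{ for some }Z'.\tag{2.1}$$

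For a law invariant risk functional $\Psi$ on $L^p_d$ define

$$\overline\Psi(\xi):=\sup_{\mathcal G}\Psi(\xi_{\mathcal G}),\qquad \xi\in L^1_d.\tag{2.2}$$

The next two lemmas are vector versions of known scalar results; see Svindland (2010), Filipović and Svindland (2012), and, for (2.2) and Lemma 2.2, Rahsepar and Xanthos (2020). We include proofs for completeness.

**Lemma 2.1** *Let $\Psi$ be a law invariant risk functional on $L^p_d$.*

*1) $\overline\Psi$ is the unique law invariant risk functional on $L^1_d$ which extends $\Psi$.*

*2) If $\eta\le_{\rm cx}\xi$, in particular if $\eta$ is a conditional expectation of $\xi$, then $\overline\Psi(\eta)\le\overline\Psi(\xi)$.*

*3) $\Psi^*(W_{\mathcal G})\le\Psi^*(W)$ for $W\in L^q_d$, and $\Psi^*(W)=\Psi^*(W')$ for simple $W\sim W'$. Moreover*

$$\overline\Psi(\xi)=\sup_{W\in L^\infty_d}\big(\langle W,\xi\rangle-\Psi^*(W)\big),\qquad\xi\in L^1_d.\tag{2.3}$$

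**Proof:** We first show that

$$\Psi(\xi_{\mathcal G})\le\Psi(\xi),\qquad \xi\in L^p_d.\tag{2.4}$$

Let $\zeta$ be simple with $\|\xi-\zeta\|_p\le\varepsilon$. On each atom $B$ of $\mathcal G$ with $P(B)>0$ choose $U_B$ uniform on $\mathbb R/\mathbb Z$ under $P(\cdot\mid B)$. Choose also a Borel function $f_B$ and a step function $g_B$ such that $(f_B,g_B)(U_B)$ has the conditional law of $(\xi,\zeta)$ given $B$. Put $(\xi^j,\zeta^j):=(f_B,g_B)(U_B+j/N)$ on $B$, $1\le j\le N$. Then $(\xi^j,\zeta^j)\sim(\xi,\zeta)$, and $N^{-1}\sum_j\zeta^j\to\zeta_{\mathcal G}$ uniformly. Thus $\|N^{-1}\sum_j\xi^j-\xi_{\mathcal G}\|_p\le3\varepsilon$ for large $N$. Convexity, law invariance and lower semicontinuity give (2.4).

By (2.4) and lower semicontinuity, $\overline\Psi=\Psi$ on $L^p_d$. The maps $\xi\mapsto\xi_{\mathcal G}$ are continuous from $L^1_d$ to $L^p_d$, so $\overline\Psi$ is convex and lsc. Consequently

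$$\xi_{\mathcal G_k}\to\xi\text{ in }L^1_d\quad\Longrightarrow\quad\Psi(\xi_{\mathcal G_k})\to\overline\Psi(\xi).\tag{2.5}$$

Let $\mathcal G_k$ be generated by the preimages under $\xi$ of a fixed refining sequence of finite partitions which generates the Borel sets. Then (2.5) shows that $\overline\Psi$ is law invariant. Any other extension satisfies (2.4) with $p=1$ and is therefore given by (2.2). This proves 1).

For $\eta=E[\xi\mid\mathcal H]$, assertion 2) follows from (2.5) for $\eta$ with $\mathcal G_k\subset\mathcal H$. If $\eta\le_{\rm cx}\xi$, then by Strassen (1965) there are $\eta'\sim\eta$ and $\xi'\sim\xi$ with $E[\xi'\mid\eta']=\eta'$. This gives the general case.

The first two claims in 3) follow from $\langle W_{\mathcal G},\xi\rangle=\langle W,\xi_{\mathcal G}\rangle$, (2.4) and (2.1). By (2.5) the conjugates of $\Psi$ and $\overline\Psi$ agree on $L^\infty_d$. So (2.3) is the Fenchel–Moreau theorem. $\square$

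**Lemma 2.2** *Let $\Psi$ be as in Lemma 2.1. If $\xi\in L^1_d$, $W\in L^q_d$ and $W\cdot\xi$ is integrable, then $\langle W,\xi\rangle\le\overline\Psi(\xi)+\Psi^*(W)$.*

**Proof:** We may assume that $\xi$ is unbounded. Let $B=\{|\xi|>k\}$, with $k$ so large that $\kappa:=P(B)/P(B^c)\le1$, and put

$$\xi^k:=\big((1-\kappa)\xi+\kappa E[\xi\mid B]\big)1_{B^c}+E[\xi\mid B^c]\,1_B .$$

This vector is bounded, and $\xi^k\le_{\rm cx}\xi$ by Jensen's inequality. Hence $\langle W,\xi^k\rangle\le\overline\Psi(\xi)+\Psi^*(W)$. As $k\to\infty$,

$$\langle W,\xi^k\rangle=(1-\kappa)E[W\cdot\xi\,1_{B^c}]+\frac{E[W1_{B^c}]\cdot E[\xi1_B]+E[W1_B]\cdot E[\xi1_{B^c}]}{P(B^c)}\ \longrightarrow\ \langle W,\xi\rangle.\qquad\square$$

## 3 Existence of optimal allocations

The following theorem is the main result of the paper.

**Theorem 3.1 (Existence of optimal allocations)** *Let $\Psi_1,\dots,\Psi_n$ be law invariant risk functionals on $L^p_d$, $1\le p\le\infty$, which satisfy (RI), for instance cash invariant ones.*

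*1) Every $X\in L^1_d$ has an optimal allocation in $\mathcal A_1(X)$. It can be chosen of the form $\xi_i=f_i(X)$ with Borel functions $f_i$.*

*2) $\Phi$ is proper, convex, lsc and law invariant on $L^1_d$, and*

$$\Phi(X)=\sup_{W\in L^\infty_d}\Big(\langle W,X\rangle-\sum_{i=1}^n\Psi_i^*(W)\Big).\tag{3.1}$$

*In particular $\overline\Psi_1,\dots,\overline\Psi_n$ satisfy (EC) on $L^1_d$.*

Two propositions take the place of the missing compactness of sharing rules. The first says that, after subtracting a linear term, a law invariant functional ignores certain directions of $\mathbb R^d$ and is $L^1$-coercive in the remaining ones. It is related to the scalar "collapse to the mean" results of Bellini et al. (2021).

**Proposition 3.2 (Coercivity up to subspaces)** *Let $\Psi$ be a law invariant risk functional with restriction $\psi$ to $\mathbb R^d$. Let $\pi\in\operatorname{ri}\operatorname{dom}\psi^*$ and $F(\xi):=\overline\Psi(\xi)-\pi\cdot E\xi$. Then $F$ is bounded below. There are orthogonal projections $Q,R$ of $\mathbb R^d$ and $K<\infty$ such that $F(\xi)$ depends only on the pair $\big(QE\xi,\,R(\xi-E\xi)\big)$, and*

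$$|QE\xi|+\|R(\xi-E\xi)\|_1\le K\big(1+F(\xi)^+\big),\qquad\xi\in L^1_d.\tag{3.2}$$

**Proof:** Let $D=\{W\in L^\infty_d\mid\Psi^*(W)<\infty\}$. Let $Q$ project onto the span of $\operatorname{dom}\psi^*-\pi$. Let $R$ project onto the span of the vectors

$$u(W,B):=E[(W-EW)1_B],\qquad W\in D,\ B\in\mathcal F .$$

For $W\in D$ we have $\psi^*(EW)\le\Psi^*(W)<\infty$, so $EW-\pi$ lies in the range of $Q$. Further $W-EW$ lies a.s. in the range of $R$. By (2.3),

$$F(\xi)=\sup_{W\in D}\Big((EW-\pi)\cdot QE\xi+\langle W-EW,R(\xi-E\xi)\rangle-\Psi^*(W)\Big).$$

Thus $F$ depends only on the stated pair.

The convex function $\psi^*$ is bounded on a relative neighbourhood of $\pi$ in its domain. With Lemma 2.1 we obtain constants $\varepsilon>0$ and $K_0$ such that

$$F(\xi)\ge\psi(E\xi)-\pi\cdot E\xi\ge\varepsilon|QE\xi|-K_0.\tag{3.3}$$

Now fix $u=u(W,B)\ne0$. Then $\beta:=P(B)\in(0,1)$ and

$$E[W\mid\sigma(B)]=EW+\frac{1_B-\beta}{\beta(1-\beta)}\,u.\tag{3.4}$$

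Given any event $A$, choose an event $B'$ with

$$P(B'\mid\sigma(A))=\beta+\beta(1-\beta)\big(1_A-P(A)\big).$$

This is possible because the right-hand side lies in $[0,1]$. Note that $P(B')=\beta$. Replace $B$ by $B'$ on the right of (3.4) and then condition on $\sigma(A)$. By Lemma 2.1, 3) none of these operations increases $\Psi^*$, and so

$$\Psi^*\big(EW+(1_A-P(A))u\big)\le\Psi^*(W)\qquad\text{for all }A\in\mathcal F.$$

We insert this vector in (2.3) with $A=\{u\cdot(\xi-E\xi)>0\}$ and get

$$\tfrac12E|u\cdot(\xi-E\xi)|\le F(\xi)+|EW-\pi|\,|QE\xi|+\Psi^*(W).\tag{3.5}$$

Finitely many of the vectors $u$ span the range of $R$. Hence (3.3) and (3.5) imply (3.2). $\square$

A bounded sequence in $L^1_d$ need not be uniformly integrable, and mass may be lost in an a.s. limit. Even the expectation fails to be lsc along such sequences (cf. Chen et al. (2018, Example 7)). The next proposition shows that lower semicontinuity is restored if the lost mass is given back as a constant.

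**Proposition 3.3 (Compensated Fatou property)** *Let $\Psi$ be a law invariant risk functional and $\xi^k,\xi\in L^1_d$. If $\xi^k\to\xi$ a.s. and $E\xi^k\to E\xi+m$ for some $m\in\mathbb R^d$, then*

$$\overline\Psi(\xi+m)\le\liminf_{k\to\infty}\overline\Psi(\xi^k).$$

**Proof:** Fix $\mathcal G$ and $\delta\in(0,1)$. Apply Egorov's theorem on each atom of $\mathcal G$, and enlarge the exceptional set to conditional probability exactly $\delta$. This gives an event $A$ with $P(A\mid\mathcal G)=\delta$ such that $\xi^k\to\xi$ uniformly on $A^c$.

The vector $\xi^k1_{A^c}+E[\xi^k\mid A]1_A$ is a conditional expectation of $\xi^k$. Conditioning it on $\mathcal G$ gives

$$\zeta^k:=E[\xi^k1_{A^c}\mid\mathcal G]+E\xi^k-E[\xi^k1_{A^c}] .$$

By Lemma 2.1, $\overline\Psi(\zeta^k)\le\overline\Psi(\xi^k)$. The $\zeta^k$ converge uniformly to

$$\zeta_\delta:=E[\xi1_{A^c}\mid\mathcal G]+E[\xi1_A]+m,$$

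so $\overline\Psi(\zeta_\delta)\le\liminf_k\overline\Psi(\xi^k)$. As $\delta\to0$ we have $\zeta_\delta\to(\xi+m)_{\mathcal G}$ in $L^1_d$. Hence $\Psi((\xi+m)_{\mathcal G})\le\liminf_k\overline\Psi(\xi^k)$, and it remains to take the supremum over $\mathcal G$. $\square$

**Proof of Theorem 3.1:** Choose $\pi\in\bigcap_i\operatorname{ri}C_i$ and let $F_i,Q_i,R_i$ be given by Proposition 3.2. For $(\xi_i)\in\mathcal A_1(X)$,

$$\sum_i\overline\Psi_i(\xi_i)=\pi\cdot EX+\sum_iF_i(\xi_i).\tag{3.6}$$

Thus $\Phi>-\infty$. Clearly $\Phi$ is convex and $\Phi(0)\le0$. Both attainment and lower semicontinuity follow from the next claim; if $\Phi(X)=\infty$, attainment is trivial.

*Claim.* Let $X^k\to X$ in $L^1_d$, and let $\xi^k=(\xi^k_i)\in\mathcal A_1(X^k)$ satisfy $\sum_i\overline\Psi_i(\xi_i^k)\to a\in\mathbb R$. Then some allocation in $\mathcal A_1(X)$ has total risk at most $a$.

The $F_i$ are bounded below. By (3.6) each sequence $F_i(\xi_i^k)$ is therefore bounded, after discarding finitely many terms. By (3.2), $|Q_iE\xi_i^k|$ and $\|R_i(\xi_i^k-E\xi_i^k)\|_1$ are bounded as well.

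As in the finite-dimensional theory, we remove the transfers to which all traders are indifferent. Define linear maps on $(\mathbb R^d)^n$ by

$$\Lambda x=\Big(R_1x_1,\dots,R_nx_n,\sum_ix_i\Big),\qquad\Lambda'x=\Big(Q_1x_1,\dots,Q_nx_n,\sum_ix_i\Big).$$

Let $\Pi,\Pi'$ be the orthogonal projections onto the orthogonal complements of their kernels. Then $\Lambda\Pi=\Lambda$ and $|\Pi x|\le K|\Lambda x|$ for some constant $K$, and likewise for $\Lambda',\Pi'$. Replace $\xi^k$ by

$$\Pi(\xi^k-E\xi^k)+\Pi'E\xi^k .$$

This changes neither the sum $X^k$ nor the pairs on which the $F_i$ depend. Hence it does not change the total risk, and the new sequence is bounded in $(L^1_d)^n$.

By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.s. to an integrable limit. Denote these means by $\eta^k$ and the limit by $\eta$. By convexity, $\limsup_k\sum_i\overline\Psi_i(\eta^k_i)\le a$. Passing to a subsequence of $(\eta^k)$, we may assume $E\eta_i^k\to E\eta_i+m_i$ with $m_i\in\mathbb R^d$. Since $\sum_i\eta_i^k\to X$ in $L^1_d$,

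$$\sum_i\eta_i=X\qquad\text{and}\qquad\sum_im_i=0 .$$

So $(\eta_i+m_i)\in\mathcal A_1(X)$, and Proposition 3.3 yields

$$\sum_i\overline\Psi_i(\eta_i+m_i)\le\sum_i\liminf_k\overline\Psi_i(\eta^k_i)\le a.$$

This proves the claim.

If $(\xi_i)$ is optimal, then so is $(E[\xi_i\mid X])=(f_i(X))$ by Lemma 2.1. For $X'\sim X$, $(f_i(X'))$ is an allocation of $X'$ with the same risks, so $\Phi$ is law invariant. Finally $\Phi^*=\sum_i\Psi_i^*$ on $L^\infty_d$, and (3.1) follows from the Fenchel–Moreau theorem. Formula (3.1) and attainment together give (EC). $\square$

We next compare the problems (1.1) and (1.2).

**Corollary 3.4** *Assume (RI) and let $X\in L^p_d$.*

*1) If $\wedge\Psi_i$ is lsc at $X$ in $L^p_d$, then $\wedge\Psi_i(X)=\Phi(X)$. The minimizers in (1.1) are then the optimal allocations which belong to $(L^p_d)^n$.*

*2) If $\wedge\Psi_i$ is bounded above near $X$, in particular if one of the $\Psi_j$ is finite, then $\wedge\Psi_i$ is continuous at $X$. For $p<\infty$ it then has a subgradient $V\in L^q_d$ at $X$.*

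**Proof:** Clearly $\Phi\le\wedge\Psi_i$ on $L^p_d$. Conditioning an optimal allocation on $\mathcal G$ gives $\wedge\Psi_i(X_{\mathcal G})\le\Phi(X)$. Letting $X_{\mathcal G}\to X$ in $L^p_d$ proves 1).

Assertion 2) is a standard property of proper convex functions. For the special case note that $\wedge\Psi_i\le\Psi_j$, and that a finite lsc convex function on a Banach space is continuous. $\square$

Condition (RI) is the weakest possible condition on the sets $C_i$.

**Proposition 3.5 (Necessity of (RI))** *If (RI) fails, then there are law invariant risk functionals with the same sets $C_1,\dots,C_n$ for which some constant $X$ has no optimal allocation.*

**Proof:** We use functionals $\xi\mapsto g_i(E\xi)$. It suffices to find lsc convex functions $g_i$ on $\mathbb R^d$ with $g_i(0)=0$ and $\operatorname{dom}g_i^*=C_i$ whose convolution $g$ is not exact. If $\bigcap_iC_i=\emptyset$, take $g_i=\psi_i$. Then $g^*\equiv\infty$, so $g$ takes the value $-\infty$, which is not attained.

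Otherwise fix $\pi\in\bigcap_iC_i$. The relative interior of $\prod_iC_i$ misses the diagonal. By proper separation there are $m_i\in\mathbb R^d$ with $\sum_im_i=0$ such that $\sum_im_i\cdot v_i$ is nonnegative and not identically zero on $\prod_iC_i$. The functions $\ell_i(v)=m_i\cdot(v-\pi)$ are nonnegative on $C_i$ and sum to zero. So they vanish on $\bigcap_jC_j$. After renumbering, $\ell_1(w)>0$ for some $w\in C_1$.

The function $h=\psi_1^*-\min\{1,(\ell_1^+)^{1/2}\}$ is lsc, convex and bounded below, with domain $C_1$. Put $g_1=h^*-h^*(0)$ and $g_i=\psi_i$ for $i\ge2$. Then $g$ is proper, so it has a subgradient $v$ at some point $x$. We have $v\in\operatorname{dom}g^*=\bigcap_iC_i$. If the convolution were attained at $x$ by $(x_i)$, then $x_1\in\partial h(v)$. But for small $t>0$,

$$h(v+t(w-v))-h(v)\le t\big(\psi_1^*(w)-\psi_1^*(v)\big)-\sqrt{t\,\ell_1(w)},$$

so $\partial h(v)=\emptyset$. $\square$

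**Remark 3.6** In the cash invariant case, every $(\eta_i)\in\mathcal A_1(X)$ with finite risks is dominated by a Pareto-optimal allocation. Indeed, adding suitable constants with sum zero to an optimal allocation $(\xi_i)$ achieves $\overline\Psi_i(\xi_i)\le\overline\Psi_i(\eta_i)$ for all $i$.

## 4 Characterization and comonotonicity

The characterization in [KR] assumes that the problem is well posed, i.e. that all $\Psi_i$ are finite and continuous at some allocation of $X$. Under law invariance and (RI), the following version needs no such assumption.

**Theorem 4.1 (Characterization of optimal allocations)** *Assume (RI), and let $X\in L^1_d$ with $\Phi(X)<\infty$. For $(\xi_i)\in\mathcal A_1(X)$ the following are equivalent:*

*1) $(\xi_i)$ is optimal.*

*2) There is a sequence $(V^k)\subset L^\infty_d$ with $\langle V^k,\xi_i\rangle-\Psi_i^*(V^k)\to\overline\Psi_i(\xi_i)$ for all $i$.*

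**Proof:** Assume 1) and let $(V^k)$ be a maximizing sequence in (3.1). The numbers $\overline\Psi_i(\xi_i)+\Psi_i^*(V^k)-\langle V^k,\xi_i\rangle$ are nonnegative by (2.3), and their sum over $i$ tends to zero. This gives 2). Conversely, summing in 2) and using (3.1) gives $\sum_i\overline\Psi_i(\xi_i)\le\Phi(X)$. $\square$

If $\wedge\Psi_i$ has a subgradient $V$ at $X$, the sequence can be replaced by $V$. By Corollary 3.4 this applies for $p<\infty$ to all well posed problems, and also whenever a single $\Psi_j$ is finite. Some care is needed, since $\xi_i\in L^1_d$ and $V\in L^q_d$ are not in duality.

Recall that $G\subset\mathbb R^d\times\mathbb R^d$ is *cyclically monotone* if $\sum_{j=1}^N(v_{j+1}-v_j)\cdot x_j\le0$ for all $(v_1,x_1),\dots,(v_N,x_N)\in G$, where $v_{N+1}=v_1$. Such a set lies in the graph of the subdifferential of a proper lsc convex function (Rockafellar (1970, Theorem 24.8)).

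**Theorem 4.2 (Common worst case scenario)** *Assume (RI). Let $X\in L^p_d$, and let $V\in L^q_d$ be a subgradient of $\wedge\Psi_i$ at $X$. For $(\xi_i)\in\mathcal A_1(X)$ the following are equivalent:*

*1) $(\xi_i)$ is optimal.*

*2) For all $i$, $V\cdot\xi_i$ is integrable and $\overline\Psi_i(\xi_i)=\langle V,\xi_i\rangle-\Psi_i^*(V)$.*

*In this case the law of $(V,\xi_i)$ has cyclically monotone support for every $i$.*

**Proof:** A function is lsc at a point where it has a subgradient. So Corollary 3.4 and $(\wedge\Psi_i)^*=\sum_i\Psi_i^*$ give

$$\Phi(X)=\wedge\Psi_i(X)=\langle V,X\rangle-\sum_i\Psi_i^*(V).\tag{4.1}$$

Hence 2) implies 1) by summation.

Assume 1) and fix $i$. For $W\sim V_{\mathcal G}$, Lemma 2.1, 3) and (4.1) yield

$$\langle W,\xi_i\rangle+\sum_{l\ne i}\langle V_{\mathcal G},\xi_l\rangle\le\sum_l\big(\overline\Psi_l(\xi_l)+\Psi_l^*(V)\big)=\langle V,X\rangle .$$

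Therefore

$$\langle W-V_{\mathcal G},\xi_i\rangle\le\langle V-V_{\mathcal G},X\rangle=\langle V,X-X_{\mathcal G}\rangle\le\|V\|_q\|X-X_{\mathcal G}\|_p.\tag{4.2}$$

Suppose that points $(v_j,x_j)$, $1\le j\le N$, in the support of $(V,\xi_i)$ satisfy $\gamma:=\sum_j(v_{j+1}-v_j)\cdot x_j>0$. For $\varepsilon>0$ choose disjoint events $A_j$ of equal probability $a>0$ on which $|V-v_j|\le\varepsilon$ and $|\xi_i-x_j|\le\varepsilon$. Let $\mathcal G$ contain all $A_j$, so that $|V_{\mathcal G}-v_j|\le\varepsilon$ on $A_j$.

Put $W=V_{\mathcal G}$ outside $\bigcup_jA_j$. On $A_j$ let $W$ have the conditional law of $V_{\mathcal G}$ given $A_{j+1}$, where $A_{N+1}=A_1$. Then $W\sim V_{\mathcal G}$. If $\varepsilon$ was chosen small enough, the left side of (4.2) is at least $a\gamma/2$ for every such $\mathcal G$. The right side can be made arbitrarily small, a contradiction. So the support is cyclically monotone.

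For a point $(v,x)$ of the support we get $(V-v)\cdot(\xi_i-x)\ge0$ a.s. Thus each $V\cdot\xi_i$ has an integrable lower bound. Their sum $V\cdot X$ is integrable, and hence so is each of them. By Lemma 2.2, $\overline\Psi_i(\xi_i)\ge\langle V,\xi_i\rangle-\Psi_i^*(V)$ for all $i$, and (4.1) forces equality. $\square$

In particular $\xi_i\in\partial\varphi_i(V)$ a.s. for some convex functions $\varphi_i$. In the terminology of [KR] and Ekeland et al. (2012), the law $\mu_0$ of $V$ is a joint worst case scenario measure and the $\xi_i$ are $\mu_0$-comonotone.

## 5 Integrability of optimal allocations

We call $V$ *nondegenerate* if its law is not carried by an affine hyperplane of $\mathbb R^d$. For such $V$ there is a substitute for the Lipschitz property of scalar comonotone allocations.

**Theorem 5.1 (Pointwise bound)** *In the situation of Theorem 4.2 let $V$ be nondegenerate. Then for every optimal allocation $(\xi_i)$ there is $K<\infty$ with*

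$$|\xi_i|\le K(1+|X|)(1+|V|)\quad\text{a.s.},\qquad1\le i\le n.\tag{5.1}$$

*If $X\in L^r_d$ with $p\le r\le\infty$, then*

$$\xi_i\in L^s_d,\qquad\frac1s=\frac1r+\frac1q.\tag{5.2}$$

*In particular the infimum in (1.1) is attained in $L^p_d$ if $V$ is bounded or if $1+\frac1r\le\frac2p$.*

**Proof:** Let $\Gamma$ be the support of the law of $(V,\xi_1,\dots,\xi_n)$. It contains points $(v^j,x_1^j,\dots,x_n^j)$, $0\le j\le d$, such that $v^0,\dots,v^d$ are affinely independent. Let $(v,x_1,\dots,x_n)\in\Gamma$, and put $x=\sum_ix_i$ and $x^j=\sum_ix_i^j$. By Theorem 4.2 all the numbers $(x_i-x_i^j)\cdot(v-v^j)$ are nonnegative. Each is therefore bounded by their sum over $i$:

$$0\le(x_i-x_i^j)\cdot(v-v^j)\le(x-x^j)\cdot(v-v^j).$$

Hence $|x_i\cdot(v-v^j)|\le K_1(1+|x|)(1+|v|)$, where $K_1$ depends only on the $d+1$ fixed points. Taking differences gives

$$|x_i\cdot(v^j-v^0)|\le2K_1(1+|x|)(1+|v|),\qquad1\le j\le d .$$

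The vectors $v^j-v^0$ form a basis, so (5.1) follows. The other statements follow from Hölder's inequality and Corollary 3.4. $\square$

Nondegeneracy can be deduced from the data of the problem. Call $\Psi$ *strictly risk averse* if $\overline\Psi(E[\xi\mid\mathcal H])<\overline\Psi(\xi)$ whenever $\overline\Psi(\xi)<\infty$ and $E[\xi\mid\mathcal H]\ne\xi$. An example is $\mathbf 1\cdot E\xi+Eg(\xi-E\xi)$ with $g$ finite and strictly convex, $g(0)=0$.

**Proposition 5.2** *In the situation of Theorem 4.2, suppose that all $\Psi_i$ are strictly risk averse and that $X$ has a Lebesgue density. Then $V$ is nondegenerate.*

**Proof:** By Theorem 3.1 there is an optimal allocation $(\xi_i)$. We have $V\cdot E[\xi_i\mid V]=E[V\cdot\xi_i\mid V]$. So Lemma 2.2 and Theorem 4.2 give $\overline\Psi_i(E[\xi_i\mid V])\ge\overline\Psi_i(\xi_i)$. By strict risk aversion $\xi_i=E[\xi_i\mid V]$, and hence $X=h(V)$ for a Borel function $h$.

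Suppose that $e\cdot V=c$ a.s. for some $e\ne0$. With $\Gamma$ as above, the set

$$\Big\{\Big(v,\sum_ix_i+te\Big)\ \Big|\ (v,x_1,\dots,x_n)\in\Gamma,\ t\in\mathbb R\Big\}$$

is cyclically monotone. So there is a proper lsc convex function $g$ such that, almost surely, $V\in\partial g(X+te)$ for all $t$. Then $g$ is affine with slope $c$ on a line in direction $e$. Being lsc and convex, it satisfies $g(y+te)=g(y)+ct$ for all $y$ and $t$.

Since $X$ has a density, $g$ is a.s. differentiable at $X$, and $V=\nabla g(X)$. The law of $X$ is thus carried by the Borel set of differentiability points $y$ with $y=h(\nabla g(y))$. As $\nabla g$ is constant along lines in direction $e$, this set meets each such line at most once. It is therefore a Lebesgue null set, a contradiction. $\square$

## 6 Examples and remarks

Both of our examples use coherent risk measures of the following form. Let $p<\infty$. Let $\mathcal Q\subset L^q_d$ be a nonempty, bounded, convex, law invariant set of vectors $W\ge0$ with $EW=\mathbf 1$, and put

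$$\Psi_{\mathcal Q}(\eta):=\sup_{W\in\mathcal Q}\langle W,\eta\rangle,\qquad\eta\in L^p_d.$$

This is a Lipschitz continuous coherent risk measure. It is law invariant on simple vectors by (2.1), and hence on $L^p_d$ by continuity.

**Lemma 6.1** *Let $V\in\mathcal Q$, let $\xi\in L^1_d$ be nonconstant, and assume*

$$H\in L^\infty_d,\ EH=0,\ \langle H,\xi\rangle<0\quad\Longrightarrow\quad V+\varepsilon H\in\mathcal Q\ \text{ for some }\varepsilon>0.\tag{6.1}$$

*If $\eta\in L^1_d$, $V\cdot\eta$ is integrable and $\overline\Psi_{\mathcal Q}(\eta)=\langle V,\eta\rangle$, then $\eta=t\xi+c$ for some $t\in\mathbb R$ and $c\in\mathbb R^d$.*

**Proof:** Since $\Psi_{\mathcal Q}^*=0$ on $\mathcal Q$, Lemma 2.2 gives $\langle H,\eta\rangle\le0$ for all $H$ as in (6.1). Fix one such vector $H_0$, which exists because $\xi$ is nonconstant. If $H$ is bounded and centered with $\langle H,\xi\rangle=0$, we apply the inequality to $\pm H+\delta H_0$ and let $\delta\downarrow0$. This gives $\langle H,\eta\rangle=0$. Thus $\langle\cdot,\eta\rangle=t\langle\cdot,\xi\rangle$ on the bounded centered vectors for some $t$, and $\eta-t\xi$ is constant. $\square$

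### 6.1 Bounded risks with arbitrary integrable optimal allocations

In the first example the second component of the portfolio is zero. Optimality nevertheless forces the traders to take opposite positions in it, with any prescribed integrable distribution up to a shift.

**Theorem 6.2 (Sharpness of $L^1$)** *Let $U$ be uniform on $(0,1)$, and let $b:(0,1)\to\mathbb R$ be Borel, integrable and not a.e. constant. There are Lipschitz continuous, law invariant coherent risk measures $\Psi_1,\Psi_2$ on $L^1_2$ for which the optimal allocations of $X=(2U,0)$ are exactly*

$$\big((U,b(U))+c,\ (U,-b(U))-c\big),\qquad c\in\mathbb R^2 .$$

**Proof:** Put $f_1(u)=(u,b(u))$, $f_2(u)=(u,-b(u))$, $\xi_i=f_i(U)$ and $V=(U+\frac12,1)$. Consider the maximal correlation functionals (cf. Rüschendorf (2006))

$$M_i(W):=\sup_{U'\sim U}\langle W,f_i(U')\rangle,\qquad W\in L^\infty_2 .$$

They are convex and Lipschitz continuous, and law invariant by (2.1) and uniform approximation. Let $\Psi_i=\Psi_{\mathcal Q_i}$ with

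$$\mathcal Q_i:=\big\{W\mid W\in[0,2]^2\text{ a.s.},\ EW=\mathbf 1,\ M_i(W)\le\langle V,\xi_i\rangle\big\}.$$

For $U'\sim U$ and $\sigma=\|U'-U\|_2$ we have

$$\langle V,f_i(U')\rangle-\langle V,\xi_i\rangle=EUU'-EU^2=-\sigma^2/2.\tag{6.2}$$

Hence $V\in\mathcal Q_1\cap\mathcal Q_2$, and every allocation of $X$ has total risk at least $\langle V,X\rangle$. By definition of $\mathcal Q_i$ we have $\Psi_i(\xi_i)=\langle V,\xi_i\rangle$. So $(\xi_1+c,\xi_2-c)$ is optimal for every $c$, and any optimal allocation $(\eta_1,\eta_2)$ satisfies $\Psi_i(\eta_i)=\langle V,\eta_i\rangle$.

We verify (6.1). Let $\|H\|_\infty\le1$, $EH=0$ and $\langle H,\xi_i\rangle=-3\delta<0$. Choose a Lipschitz function within distance $\delta$ of $f_i$ in $L^1((0,1);\mathbb R^2)$, and let $L$ be its Lipschitz constant. Then $E|f_i(U')-f_i(U)|\le2\delta+L\sigma$. With (6.2) we obtain

$$\langle V+\varepsilon H,f_i(U')\rangle-\langle V,\xi_i\rangle\le-\frac{\sigma^2}2-3\delta\varepsilon+\varepsilon(2\delta+L\sigma)\le-\delta\varepsilon+\frac{L^2\varepsilon^2}2 .$$

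This bound does not depend on $U'$ and is negative for small $\varepsilon$. Also $V+\varepsilon H\in[0,2]^2$ for small $\varepsilon$. So (6.1) holds.

Lemma 6.1 now gives $\eta_i=t_i\xi_i+c_i$. The first component of $\eta_1+\eta_2=X$ yields $t_1+t_2=2$, and the second yields $t_1=t_2$. Hence $t_1=t_2=1$ and $c_1+c_2=0$. $\square$

**Corollary 6.3 (Exactness on $L^p_d$)** *Let $n\ge2$, $d\ge1$ and $1\le p\le\infty$. The following are equivalent:*

*1) $\wedge\Psi_i$ is exact for all law invariant, cash invariant risk functionals on $L^p_d$.*

*2) The infimum in (1.1) is attained for all bounded $X$ and all finite, law invariant coherent risk measures on $L^p_d$.*

*3) $d=1$ or $p=1$.*

**Proof:** The implication 3) $\Rightarrow$ 1) is Theorem 3.1 for $p=1$, and the theorem of Filipović and Svindland (2008) quoted in the introduction for $d=1$. The implication 1) $\Rightarrow$ 2) is trivial.

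Let $p>1$ and $d=n=2$. Apply Theorem 6.2 with $b(u)=u^{-1}(1-\log u)^{-2}$, so that $b(U)\in L^1\setminus L^p$. By Corollary 3.4 the restrictions of $\Psi_1,\Psi_2$ to $L^p_2$ admit no minimizer in (1.1).

For $d>2$, extend $X$ by zeros and add the expectations of the further components to both risk measures. For $n>2$, put $\Psi_3=\dots=\Psi_n=\Psi_2$. By subadditivity the infimum is unchanged. A minimizer would give one for $d=n=2$ by merging the traders $2,\dots,n$ and dropping the further components. So 2) fails whenever $p>1$ and $d\ge2$. $\square$

### 6.2 Sharpness of the integrability exponent

The scenario $V$ in Theorem 6.2 is bounded but degenerate, so nondegeneracy cannot be dropped from Theorem 5.1. We now show that the exponent in (5.2) is best possible for $p<\infty$. For $p=1$ this is clear, since then $s=r$. For $p>1$ we use scenario sets which bound a power divergence of the first density from the second density, or from its reflection about 1.

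**Theorem 6.4 (Sharpness of (5.2))** *Let $1<p<\infty$, $p\le r\le\infty$, $\frac1s=\frac1r+\frac1q$ and $s<s'<\infty$. There are finite, law invariant coherent risk measures $\Psi_1,\Psi_2$ on $L^p_2$ and $X\in L^r_2$ such that $\Psi_1\wedge\Psi_2$ has a subgradient at $X$ with a Lebesgue density, but no optimal allocation belongs to $(L^{s'}_2)^2$.*

**Proof:** Choose $\alpha\ne1$ with $q/s'<\alpha<q/s=1+q/r$. Then $0<\alpha<q$. Let $T\ge\frac12$ have a density and mean 1, with $T\in L^q\setminus L^{\alpha s'}$. Let $S$ be uniform on $[-\frac14,\frac14]$ and independent of $T$. Put $Y=1+S/T\in[\frac12,\frac32]$ and $V=(T,Y)$. Then $V$ has a density and $EV=\mathbf 1$.

On $\Sigma=[\frac14,\infty)\times[\frac14,\frac74]$ define

$$\varphi_1(t,y)=\frac{t^\alpha y^{1-\alpha}}{\alpha-1},\qquad\varphi_2(t,y)=\varphi_1(t,2-y).$$

Both functions are convex, because $\varphi_1$ is the perspective of the convex function $t^\alpha/(\alpha-1)$. Moreover $|\varphi_i|+|\nabla\varphi_i|\le Kt^\alpha$ on $\Sigma$. Put $\xi_i=\nabla\varphi_i(V)\in L^1_2$, that is

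$$\xi_1=\Big(\tfrac\alpha{\alpha-1}T^{\alpha-1}Y^{1-\alpha},\,-T^\alpha Y^{-\alpha}\Big),\qquad\xi_2=\Big(\tfrac\alpha{\alpha-1}T^{\alpha-1}(2-Y)^{1-\alpha},\,T^\alpha(2-Y)^{-\alpha}\Big),$$

and let $X=\xi_1+\xi_2$. Since $|Y-1|\le1/(4T)$, there are positive constants $c,K'$ with

$$|X|\le K'T^{\alpha-1},\qquad|\xi_i|\ge cT^\alpha.\tag{6.3}$$

By the choice of $\alpha$ and $T$ we have $X\in L^r_2$ and $\xi_i\notin L^{s'}_2$.

Let $\Psi_i=\Psi_{\mathcal Q_i}$, where

$$\mathcal Q_i:=\big\{W\in L^q_2\mid W\in\Sigma\text{ a.s.},\ EW=\mathbf 1,\ \|W\|_q\le\|V\|_q+1,\ E\varphi_i(W)\le E\varphi_i(V)\big\}.$$

These sets are bounded, convex and law invariant, and they contain $V$. They are closed in $L^q_2$ because $\alpha<q$. Hence $\Psi_i^*$ is the convex indicator of $\mathcal Q_i$. For $W\in\mathcal Q_1\cap\mathcal Q_2$ convexity gives

$$\langle W-V,X\rangle\le\sum_{i=1}^2\big(E\varphi_i(W)-E\varphi_i(V)\big)\le0 .$$

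By Corollary 3.4 and (3.1), $(\Psi_1\wedge\Psi_2)(X)\le\langle V,X\rangle$. On the other hand $\Psi_1\wedge\Psi_2\ge\langle V,\cdot\rangle$ on $L^p_2$. Thus $V$ is a subgradient at $X$.

For bounded $H$, dominated convergence shows that $\varepsilon\mapsto E\varphi_i(V+\varepsilon H)$ has derivative $\langle H,\xi_i\rangle$ at $0$. If $EH=0$, the other constraints in $\mathcal Q_i$ hold for $V+\varepsilon H$ when $\varepsilon$ is small. So (6.1) is satisfied. By Theorem 4.2 and Lemma 6.1, every optimal allocation has the form $\eta_i=t_i\xi_i+c_i$. The equation $\eta_1+\eta_2=X$ reads

$$(t_1-t_2)\xi_1=(1-t_2)X-c_1-c_2 .$$

Since $T$ is unbounded, (6.3) forces $t_1=t_2$. Since $X$ is not constant, $t_2=1$. Hence $\eta_i=\xi_i+c_i\notin L^{s'}_2$. $\square$

**Remark 6.5** If $1<p<\infty$ and $1+\frac1r>\frac2p$, then $s<p$ and we can take $s'=p$. For $1<p<\infty$ and $d=n=2$, a nondegenerate subgradient and $X\in L^r_d$ therefore guarantee attainment in (1.1) exactly when $1+\frac1r\le\frac2p$. For bounded risks the threshold is $p=2$.
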